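# Approximate Markov Chains and the Stability of Information Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Random variables form a Markov random field exactly when the disconnected atoms of their information diagram vanish. We determine how stable this characterization is for chains and trees. Suppose that $n$ finite-valued random variables have conditional mutual information at most $\varepsilon$ across every separation of a graph.

If the graph is a path, we show that there is a true Markov chain whose $2^n$ joint entropies are all within $O(\varepsilon\log\log n)$ of the given ones, and that this order is optimal. If the graph has treewidth $k$, the entropies are within $O((k+1)\,\varepsilon\log\log n)$ of a diagram, not necessarily entropic, whose disconnected atoms vanish. A class of graphs closed under subgraphs admits such a diagram with error $O(\varepsilon)$ if and only if it has bounded tree-depth. On general graphs the error can be of order $\varepsilon n/\log n$. The upper bounds use only the Shannon inequalities.

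## 1 Introduction

The information diagram of $n$ random variables splits their joint entropies into $2^n-1$ signed atoms. The variables form a Markov random field for a graph precisely when every atom indexed by a disconnected vertex set is zero [9, 16]. Lang, de Mulatier, Quax and Forré [11] extended this characterization to all functions satisfying the chain rule. Their proof shows that no information inequalities are needed. In their discussion of Kolmogorov complexity, they also point to settings where independences hold only approximately.

This suggests a question. *If every conditional independence of the graph holds up to $\varepsilon$, how far are the joint entropies from those of an exactly Markov diagram?*

A bound of order $n\varepsilon$ is immediate, and the obvious approximation does no better. For example, let $X_v$ be one and the same fair bit for all odd $v$, and constant for even $v$. Every conditional independence of the path holds up to one bit. Yet the Markov chain with the same consecutive pair marginals has joint entropy $\lceil n/2\rceil$ instead of $1$.

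We show that the correct order for chains and trees is $\varepsilon\log\log n$. For chains, the approximating diagram can be taken to be that of an actual Markov chain. Unlike the exact characterization, this result depends on inequalities: it fails for Kullback–Leibler diagrams.

### Notation

Logarithms have base $2$, and $[n]=\{1,\dots,n\}$. For sets $B_i$ we write $B_R=\bigcup_{i\in R}B_i$. Random variables $X_v,Y_v$ take finitely many values, and $X_A=(X_v)_{v\in A}$. The norm $\|\cdot\|$ is the maximum norm. The letter $C$ in a bound denotes an absolute constant that may change from one occurrence to the next.

## 2 Background and Outline

### 2.1 Information Diagrams and Markov Random Fields

Let $G$ be a graph on $V=[n]$. Two vertex sets are *apart* if they are disjoint and no edge joins them. A *piece* is a nonempty set that induces a connected subgraph. The *components* of $S\subseteq V$ are its maximal pieces.

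A *set function* is a map $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. It is a *polymatroid* if it is increasing and submodular. The main example is the entropy function $f(A)=H(X_A)$. The *diagram* of $f$ consists of the unique numbers $\tilde f(W)$, for $\emptyset\ne W\subseteq V$, such that
$$f(A)=\sum_{W\cap A\neq\emptyset}\tilde f(W).$$
We call $f$ *Markov* if $\tilde f(W)=0$ whenever $W$ is not a piece.

**Theorem 2.1** (Characterization of Markov Random Fields [9, 16]). *Random variables satisfy the global Markov property for $G$ if and only if their entropy function is Markov.*

Write $f(A;B\mid Z)=f(A\cup Z)+f(B\cup Z)-f(A\cup B\cup Z)-f(Z)$.

**Definition 2.2** (Defect and Distance). Set
$$\operatorname{def}_G(f)=\max_{A,B\text{ apart}}\big|f\big(A;B\mid V\setminus(A\cup B)\big)\big|,\qquad \operatorname{dist}_G(f)=\min_{f'\text{ Markov}}\|f-f'\|.$$

For a polymatroid, $f(A;B\mid Z)$ is nonnegative and increases with $A$ and $B$. The defect is then the maximum of $f(A;B\mid Z)$ over all disjoint triples in which $Z$ separates $A$ from $B$. One always has $\operatorname{def}_G(f)\le4\operatorname{dist}_G(f)$. Our subject is the reverse inequality.

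### 2.2 Earlier Stability Results

For the graph without edges, Markov functions are the modular functions. Kalton and Roberts [8] proved that the distance is then at most an absolute constant times the defect, for every set function. Their constant was improved in [3, 5]. For submodular functions the edgeless case is elementary [3, Section 2.3.2].

Kenig and Suciu [10] show that implications from saturated conditional independences hold approximately, with a loss of $n^2/4$. This bounds individual conditional mutual informations, but does not produce a nearby Markov diagram. We know of no published sublinear bound on the distance for approximate Markov chains.

### 2.3 Main Results

A *tree decomposition* of $G$ assigns a set of vertices, called a bag, to each node of a tree. Every edge lies in a bag, and the nodes whose bags contain a given vertex form a nonempty subtree.

**Theorem 2.3** (Stability of the Diagram Characterization). *Suppose that $G$ has a rooted tree decomposition with at most $s$ levels, in which no bag contains more than $w$ pairwise non-adjacent vertices. Then every polymatroid $f$ satisfies*
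$$\operatorname{dist}_G(f)\le C\,w\log(s+1)\,\operatorname{def}_G(f).$$
*In particular, if $G$ has treewidth $k$ and $n\ge4$, then $\operatorname{dist}_G(f)\le C(k+1)\log\log n\cdot\operatorname{def}_G(f)$.*

The second statement follows from the first by a theorem of Bodlaender [1]: a graph of treewidth $k$ has a rooted tree decomposition with $O(\log n)$ levels and bags of size at most $3k+3$.

The Markov function in Theorem 2.3 need not be an entropy function. For paths it can be chosen to be one.

**Theorem 2.4** (Approximate Markov Chains). *Let $n\ge4$. Suppose that $I(X_A;X_B\mid X_Z)\le\varepsilon$ for all disjoint $A,B,Z$ such that $Z$ separates $A$ from $B$ in the path $1-2-\dots-n$. Then there is a Markov chain $Y_1\to\dots\to Y_n$, possibly on other finite alphabets, such that*
$$|H(X_A)-H(Y_A)|\le C\,\varepsilon\log\log n\qquad\text{for all }A\subseteq[n].$$

**Theorem 2.5** (Lower Bounds).

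1. *For all large $n$, the path $G$ on $n$ vertices has an entropy function $f$ with $\operatorname{dist}_G(f)\ge(\frac18-o(1))\log\log n\cdot\operatorname{def}_G(f)>0$.*
2. *For every $m\ge2$, there is a graph $G$ with $O(m\log m)$ vertices and independence number at most $m$, and an entropy function $f$, with $\operatorname{dist}_G(f)\ge\frac{m-1}4\operatorname{def}_G(f)>0$.*

Part 1 shows that Theorem 2.4 is sharp, as is Theorem 2.3 for the class of trees. Part 2, with a single bag, shows that the factor $w$ is needed.

**Corollary 2.6** (Dimension-Free Stability). *Let $\mathcal G$ be a class of graphs closed under subgraphs. There is a constant $K$ with $\operatorname{dist}_G(f)\le K\operatorname{def}_G(f)$ for all $G\in\mathcal G$ and all entropy functions $f$ if and only if $\mathcal G$ has bounded tree-depth.*

*Proof.* Such a class has bounded tree-depth exactly when it omits some path [13]. If it contains all paths, apply Theorem 2.5. Otherwise, depth-first search forests in $\mathcal G$ have bounded height. Their root paths, joined under a root with an empty bag, give tree decompositions with bounded $s$ and $w$. Now apply Theorem 2.3. ∎

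### 2.4 An Outline of the Coming Sections

Section 3 reduces the problem to comparing two random sets, and derives two consequences of submodularity. Section 4 proves Theorem 2.3. Section 5 shows that on a path, negative atoms can be removed at the cost of a constant factor, which gives Theorem 2.4. Section 6 contains the lower bounds.

## 3 Approximately Additive Functions on Graphs

### 3.1 Duality

The *dual* of $f$ is
$$g(S)=f(V)-f(V\setminus S)=\sum_{\emptyset\neq W\subseteq S}\tilde f(W).$$
For an entropy function, $g(S)=H(X_S\mid X_{V\setminus S})$. Dualizing is a linear involution that at most doubles norms.

Call a set function $a$ *additive* if $a(S)$ is the sum of its values on the components of $S$. Möbius inversion on the poset of pieces shows that the additive functions are exactly the duals of Markov functions.

Two random sets $S,S'\subseteq V$ are *balanced* if every piece is as likely to be a component of $S$ as of $S'$. The next lemma is the graph version of a standard duality, compare [3, Lemma 2.16].

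**Lemma 3.1** (Duality). *Let $\Delta$ be the supremum of $\mathbb Eg(S)-\mathbb Eg(S')$ over balanced pairs. Then $\Delta/2\le\operatorname{dist}_G(f)\le2\Delta$.*

*Proof.* If $f'$ is Markov and $S,S'$ are balanced, then $\mathbb Ef'(V\setminus S)=\mathbb Ef'(V\setminus S')$. Hence $\Delta\le2\|f-f'\|$.

Conversely, by linear programming duality, the distance from $g$ to the additive functions equals $\sum_S\nu(S)g(S)$ for some $\nu$ that annihilates them and has $\sum_S|\nu(S)|\le1$. Complete the positive and negative parts of $\nu$ to probability measures by adding mass at $\emptyset$. The resulting pair is balanced. So $g$ is within $\Delta$ of an additive function, and we dualize. ∎

### 3.2 Two Consequences of Submodularity

From here through Section 5, $f$ is a polymatroid with defect $\varepsilon$. Its dual $g$ is increasing and supermodular. Write $g(A\mid E)=g(A\cup E)-g(E)$. We use the following two facts throughout:
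$$g(A\mid E)\le g(A\mid E')\quad\text{if }E\subseteq E'\text{ and }A\cap E'=\emptyset,\tag{1}$$
$$0\le g(A\mid B)-g(A)\le\varepsilon\quad\text{if }A,B\text{ are apart}.\tag{2}$$
The middle term in (2) equals $f(A;B\mid V\setminus(A\cup B))$.

**Lemma 3.2** (Blocks). *Let $B_1,\dots,B_m$ be pairwise apart. There are increasing supermodular set functions $a_i$ on $2^{B_i}$ such that, for all $S_i\subseteq B_i$,*
$$\Big|g\big(S_{[m]}\big)-\sum_ia_i(S_i)\Big|\le2\varepsilon.$$

*Proof.* Let $R$ be a uniformly random subset of $[m]$, and put $a_i(U)=\mathbb E\,g(U\mid B_{R\setminus\{i\}})$. Write $S=S_{[m]}$. The set $R\setminus\{i\}$ is independent of the event $i\in R$. The chain rule, (1) and (2) therefore give
$$\sum_ia_i(S_i)=2\,\mathbb E\sum_{i\in R}g(S_i\mid B_{R\setminus\{i\}})\ge2\,\mathbb Eg(S_R)\ge g(S)-\varepsilon$$
and
$$\sum_ia_i(S_i)=2\,\mathbb E\sum_{i\notin R}g(S_i\mid B_R)\le2\,\mathbb Eg(S_{R^c}\mid B_R)\le2\,\mathbb Eg(S_{R^c})+2\varepsilon\le g(S)+2\varepsilon.\qquad∎$$

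The next lemma adapts the telescoping argument behind the pinning lemmas of [12, 14]. What matters for us is that its error is quadratic in $1/N$.

**Lemma 3.3** (Pinning). *Let $E_0$ and $B_t$, $t\in D$, be pairwise apart, and let $N$ be a positive multiple of $4$. Place the elements of $D$ independently and uniformly into classes $U_1,\dots,U_N$. Let $r$ be independent and uniform on $\{N/4+1,\dots,3N/4\}$, and put $E=E_0\cup B_{U_1\cup\dots\cup U_{r-1}}$. Then, for any random sets $C_t\subseteq B_t$,*
$$0\le\mathbb E\Big[g(C_{U_r}\mid E)-\sum_{t\in U_r}g(C_t\mid E)\Big]\le\frac{8\varepsilon}{N^2}.$$

*Proof.* By (1), the bracket increases with each $C_t$. It vanishes when all $C_t$ are empty. So it suffices to prove the upper bound for $C_t=B_t$.

Write $\gamma(U\mid U')=g(B_U\mid E_0\cup B_{U'})$ and $\Delta_j=\mathbb E\gamma(U_j\mid U_{<j})$, where $U_{<j}=U_1\cup\dots\cup U_{j-1}$. By symmetry and (1), $\Delta_j$ increases with $j$. The set $U_{<j}\setminus\{t\}$ is independent of the class of $t$. Hence, for $j\ge2$,
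$$\mathbb E\sum_{t\in U_j}\gamma(\{t\}\mid U_{<j})=\mathbb E\sum_{t\in U_{j-1}}\gamma(\{t\}\mid U_{<j}\setminus\{t\})\ge\Delta_{j-1}.$$
Given $r=j$, the expectation in the lemma is thus at most $\Delta_j-\Delta_{j-1}$. Its average over $j$ is at most $\frac2N(\Delta_{3N/4}-\Delta_{N/4})$. Finally, by (2) and symmetry,
$$\tfrac N4\Delta_{3N/4}\le\mathbb E\gamma(U_{>3N/4}\mid U_{\le3N/4})\le\mathbb Eg(B_{U_{\le N/4}})+\varepsilon\le\tfrac N4\Delta_{N/4}+\varepsilon.\qquad∎$$

## 4 Stability on Graphs of Small Treewidth

In this section we prove Theorem 2.3. If $\varepsilon=0$, then $g$ is additive by (2). We may therefore rescale so that $\varepsilon=1$.

Fix the rooted tree decomposition, with tree $T$ and levels numbered from $0$. The *shadow* of a vertex set is the set of nodes whose bags meet it. Sets with disjoint shadows are apart. The shadow of a piece is a subtree, and we call its node closest to the root the *top* of the piece. A set is *thin* if its components have pairwise disjoint shadows.

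Let $T_t$ be the subtree consisting of $t$ and its descendants. Let $B_t$ be the set of vertices whose shadow lies in $T_t$.

### 4.1 Sorting Components

The *load* of a list of thin sets is the largest number of members whose shadows share a node. A *regrouping* is another list of thin sets with the same multiset of components.

Kalton and Roberts [8] regroup sets by routing their points through an expander. Here a component must keep its route along its entire shadow. We therefore need a wide-sense nonblocking network. The routing argument below is that of Feldman, Friedman and Pippenger [4], and is included for completeness.

**Lemma 4.1** (Compression). *Let $\lambda$ be a positive integer. A list of $16\lambda$ thin sets of load at most $\lambda$ has a regrouping into $8\lambda$ thin sets that changes the sum of the values of $g$ by at most $176\lambda$.*

*Proof.* Take $16\lambda$ inputs and $8\lambda$ outputs. Join each input to $11$ outputs chosen independently and uniformly. Let $1\le j\le2\lambda$ and $y=j/(4\lambda)\le1/2$. The probability that some $j$ inputs have fewer than $2j$ neighbours is at most
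$$\binom{16\lambda}j\binom{8\lambda}{2j}y^{11j}\le(4e^3y^8)^j<3^{-j}.$$
We can therefore fix a bipartite graph in which every set $X$ of at most $2\lambda$ inputs has a neighbourhood $\Gamma(X)$ of size at least $2|X|$.

Consider a matching that uses the inputs $I$ and the outputs $O$. Call it *safe* if
$$\sigma(X):=|\Gamma(X)\setminus O|-|X\setminus I|\ge0\qquad\text{whenever }|X|\le2\lambda.$$
The empty matching is safe. Deleting an edge preserves safety.

We claim that a safe matching with fewer than $\lambda$ edges extends safely to any unused input $i$. Call $X$ *tight* if $|X|\le2\lambda$ and $\sigma(X)=0$. Expansion forces $|X|<\lambda$ for tight sets. Since $\sigma$ is submodular, a union of two tight sets is tight. So the union $Z$ of all tight sets avoiding $i$ is tight. From $\sigma(Z\cup\{i\})\ge0$ we get an output $o\in\Gamma(\{i\})\setminus(O\cup\Gamma(Z))$. Adding the edge $io$ leaves $\sigma(X)$ unchanged if $i\in X$. If $i\notin X$, it lowers $\sigma(X)$ by one only when $o\in\Gamma(X)$, and then $X$ was not tight. This proves the claim.

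Now identify the inputs with the given sets, and traverse $T$ from the root. At each node $t$, maintain a safe matching with one edge for each component whose shadow contains $t$. These components belong to distinct inputs, by thinness, and there are at most $\lambda$ of them. On passing to a child, delete the edges of the components whose shadows miss the child. Then add edges for the components whose top is the child.

In this way each component receives one output, and components with intersecting shadows receive different outputs. The components sent to an output form a thin set. Each old set is split into at most $11$ parts. By (2), splitting lowers the sum of $g$ by at most $176\lambda$, and merging raises it by at most $176\lambda$. ∎

For a set $S$, apply Lemma 3.2 with its components as blocks. This gives numbers $a_S(W)$ such that
$$\Big|g(W_1\cup\dots\cup W_j)-\sum_{l=1}^ja_S(W_l)\Big|\le2\quad\text{for distinct components }W_1,\dots,W_j\text{ of }S.\tag{3}$$

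**Lemma 4.2** (Sorting). *Let $q$ be a power of two, and let $S_1,\dots,S_q$ be thin. Let $F$ be a random thin set whose components carry colours in $[q]$, such that each component of colour $i$ is a component of $S_i$. Let $x_i(W)$ be the probability that $W$ is a component of $F$ of colour $i$. If $x_i(W)\le1/q$ for all $i$ and $W$, then*
$$\Big|\mathbb Eg(F)-\sum_{i,W}x_i(W)\,a_{S_i}(W)\Big|\le184\log q+16.$$

*Proof.* The admissible laws form a rational polytope. By continuity, we may assume that $F$ is uniform on a list of $\ell$ coloured sets, where $q$ divides $\ell$. Since $S_i$ is thin, colour $i$ contributes load at most $\ell/q$. Pad the list with empty sets to length $8\ell$.

Suppose that a list has $8\ell'$ sets and uses $q'\ge2$ colours, where $\ell'=\ell q'/q$. Divide the colours into two equal halves, and split each set accordingly. This changes the sum of $g$ by at most $8\ell'$. Both resulting lists have load at most $\ell'/2$. Lemma 4.1 shortens each to $4\ell'$ sets, with a total change of at most $176\ell'$.

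Applying this to all current lists changes the sum by at most $184\ell$ per round. After $\log q$ rounds we have $8\ell$ monochromatic sets. Apply (3) to each of them, and divide by $\ell$. ∎

### 4.2 Mixing Independent Samples

We now build one thin set out of polynomially many (in $s$) independent samples. Sorting relates it to the samples at cost $O(\log s)$. Pinning shows that the joint law of the components of a sample then hardly matters.

**Proposition 4.3** (Balanced Thin Sets). *If $S,S'$ are balanced random thin sets, then $|\mathbb Eg(S)-\mathbb Eg(S')|\le C\log(s+1)$.*

*Proof.* Enlarge $s$ to a power of two, and set
$$N=16s^2,\qquad k=32s^3,\qquad q=sk.$$
Let $x(W)$ be the common probability that $W$ is a component.

**Step 1: The construction.** Take the following objects, all independent:

- samples $S_i$ for $i\in\mathbb Z_s\times[k]$, each distributed as $S$ or as $S'$;
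- a uniform shift $c\in\mathbb Z_s$;
- for each level $j$, a number $r_j$ uniform on $\{N/4+1,\dots,3N/4\}$;
- for each node $t$, a uniform label in $[k+N-1]$ and a coin with success probability $p_t$, specified below.

Labels in $[k]$ are *ordinary*, and the others are *special*. At level $j$, the first $r_j-1$ special labels are *full* and the other $N-r_j$ are *empty*.

Traverse $T$ from the root. A node is *available* if no proper ancestor has been closed and the node is not in the shadow of a piece accepted earlier. At an available node $t$ of level $j$, proceed as follows.

- If the label is special, *close* $t$. If it is full, also add $B_t$ to a set $F_2$.
- If the label $\kappa$ is ordinary, the coin succeeds, and $S_{(j+c,\kappa)}$ has a component with top $t$, then *accept* this component with colour $(j+c,\kappa)$.

Let $F_1$ be the union of the accepted pieces. All accepted pieces and all added sets $B_t$ have pairwise disjoint shadows. Thus $F_1$ is thin and apart from $F_2$.

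Let $h_t$ be the probability that $t$ is available and has an ordinary label. We define $p_t=1/(4h_t)$ recursively. Along a root path, the nodes consult distinct independent samples. Each node sees only the component with a prescribed top, and the law of that component is determined by $x$. Hence $h_t$ and $p_t$ depend only on $x$, and conditioning on $c$ does not change $h_t$.

We check that $p_t\le1$. By induction, a piece $W$ whose top is a proper ancestor of $t$ is accepted with probability $x(W)/4$. Since $S$ is thin, $t$ lies in the shadow of such an accepted piece with probability at most $1/4$. A special label occurs on the root path of $t$ with probability at most $sN/k=1/2$. So $h_t\ge1/4$.

**Step 2: Comparison with the samples.** Given all the samples, a component of $S_i$ is accepted with colour $i$ with probability at most $1/q$, because both $c$ and the label at its top must take prescribed values. Lemma 4.2 therefore applies conditionally on the samples.

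Given only $S_i$, that probability is exactly $h_tp_t/(sk)=1/(4q)$, where $t$ is the top of the component. Indeed, for the prescribed $c$, the ancestors of $t$ do not consult $S_i$. The numbers $a_{S_i}(W)$ depend only on $S_i$. Taking expectations and using (3), we obtain
$$\big|\mathbb Eg(F_1)-\tfrac14\mathbb Eg(S)\big|\le184\log q+17\tag{4}$$
when all samples are distributed as $S$. The same holds for $S'$.

**Step 3: Replacing one sample.** Let $F$ denote either $F_1\cup F_2$ or $F_2$. We claim that changing the law of one sample $S_i$ from that of $S$ to that of $S'$ changes $\mathbb Eg(F)$ by at most $8/N^2$.

Write $i=(j',\kappa)$ and condition on $c$. Only level $j=j'-c$ can consult $S_i$. Let $D$ be the set of available nodes at this level whose label is $\kappa$ or special. Condition on $D$ and on all the randomness except $S_i$, $r=r_j$ and the labels in $D$.

The part $E_0$ of $F$ created outside the subtrees $T_t$, $t\in D$, is now fixed. The sets $E_0$ and $B_t$, $t\in D$, are pairwise apart. Order the $N$ possible labels in $D$ with the full ones first, then $\kappa$, then the empty ones. They divide $D$ into classes $U_1,\dots,U_N$ distributed as in Lemma 3.3, and $U_r$ is the class of $\kappa$. With $E$ as in that lemma,
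$$F=E\cup C_{U_r},$$
where $C_t\subseteq B_t$ is the part of $F$ created in $T_t$ when $t$ has label $\kappa$.

Under our conditioning, $C_t$ is a function of the component of $S_i$ with top $t$, or of its absence. So each $C_t$ has the same law for both choices of $S_i$, and it is independent of $r$ and the classes. Consequently $g(E)+\sum_{t\in U_r}g(C_t\mid E)$ has the same expectation for both choices. By Lemma 3.3, $\mathbb Eg(F)$ exceeds this expectation by an amount in $[0,8/N^2]$. This proves the claim.

**Step 4: Conclusion.** Replacing all $q$ samples changes each of $\mathbb Eg(F_1\cup F_2)$ and $\mathbb Eg(F_2)$ by at most $8q/N^2=1$. By (2), it changes $\mathbb Eg(F_1)$ by at most $3$. Together with (4) and $q=32s^4$, this proves the proposition. ∎

*Proof of Theorem 2.3.* At most $w$ components of a set meet any bag. Process the components in order of the levels of their tops. An earlier shadow that meets the current shadow must contain its top. Greedy colouring therefore splits the set into $w$ thin parts, some possibly empty. By (2), this lowers the sum of $g$ by an amount in $[0,w-1]$.

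Given balanced $S,S'$, choose one of the $w$ parts of each uniformly at random. The resulting thin sets are balanced. Proposition 4.3 gives
$$\mathbb Eg(S)-\mathbb Eg(S')\le w-1+Cw\log(s+1).$$
Lemma 3.1 finishes the proof. ∎

## 5 From Markov Diagrams to Markov Chains

Let $G$ be the path, so that its pieces are the intervals. Theorem 2.4 follows from Theorem 2.3 and the following result.

**Proposition 5.1** (Removing Negative Atoms). *For every polymatroid $f$, there is a Markov chain $Y$ with $|f(A)-H(Y_A)|\le C\operatorname{dist}_G(f)$ for all $A$.*

Fix $\eta>0$ and an additive function $a$ with $\|g-a\|\le\eta$. Then $\varepsilon\le3\eta$. Write $a(S)=\sum_{W\subseteq S}\alpha_W$, where $W$ runs over intervals. We must replace the $\alpha_W$ by nonnegative numbers. To do so, we choose a length that controls the local errors, and glue local solutions by a Whitney-type decomposition.

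### 5.1 A Length Adapted to the Errors

For an interval $B$, let $\rho(B)$ be the distance from $a|_{2^B}$ to the increasing supermodular set functions on $2^B$.

**Lemma 5.2** (Length). *There are reals $0=y_0<y_1<\dots<y_n\le29\eta$ such that $\rho([u,v])\le y_v-y_{u-1}$ for all $u\le v$.*

*Proof.* Let $B_i$ be pairwise apart intervals. Lemma 3.2 gives $|\sum_i(a-a_i)(S_i)|\le7\eta$ for all $S_i\subseteq B_i$. Choose the $S_i$ first to maximize and then to minimize every term. Since each term vanishes at $\emptyset$, we get $\sum_i\rho(B_i)\le14\eta$. For intervals that are merely disjoint, taking every second one gives the bound $28\eta$.

Let $\phi(v)$ be the maximum of $\sum_i\rho(B_i)$ over families of disjoint intervals in $[v]$, with $\phi(0)=0$. Then $y_v=\phi(v)+v\eta/n$ has the required properties. ∎

For $W=[u,v]$, let $\hat W$ be the closed real interval $[y_{u-1},y_v]$.

### 5.2 Windows

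Fix an open real interval $K_0\supseteq[0,y_n]$. The *children* of an open interval are its left, middle and right halves, all open. The *windows* are $K_0$ and its descendants. In each generation, they are all the open subintervals of $K_0$ that span two consecutive steps of a dyadic grid. This gives the following facts.

- **(W1)** The windows inside a window $K$ are $K$ and its descendants. A window has at most two parents. A point lies in at most two windows of each generation.
- **(W2)** Suppose that $K,K'$ overlap, $|K'|\le|K|$ and $K'\not\subseteq K$. Then the midpoint of $K'$ is an endpoint of $K$, and $K\cap K'$ is the left or right half of $K'$.
- **(W3)** A closed interval in $K$ of length less than $|K|/4$ lies in a child of $K$.

By (W2), each $\hat W$ lies in a smallest window $K(W)$. By (W3), $|\hat W|\ge|K(W)|/4$.

Let $V_K$ be the possibly empty interval of vertices $v$ with $[y_{v-1},y_v]\subseteq K$. Disjoint windows have apart vertex sets. By Lemma 5.2, there is an increasing supermodular set function $\gamma_K$ within $|K|$ of $a$ on the subsets of $V_K$.

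For a function $\zeta$ on intervals, put $\alpha(\zeta)=\sum_W\alpha_W\zeta(W)$. Let $\mathbf 1_S$ be the indicator of $\{W:W\subseteq S\}$, so that $\alpha(\mathbf 1_S)=a(S)$.

**Lemma 5.3** (Three Estimates).

1. *If $\zeta=\sum_I\xi(I)\mathbf 1_I\ge0$, with $I$ running over the intervals in $V_K$, then $\alpha(\zeta)\ge-|K|\sum_I|\xi(I)|$.*
2. *Let $\mathcal D$ be a family of windows inside $K$. If $\zeta$ is the indicator of the $W$ for which $\hat W$ lies in $K$ but in no member of $\mathcal D$, then $\alpha(\zeta)\ge-4|K|$.*
3. *Let $\Omega$ be a family of windows with $K_0\notin\Omega$. Let $\partial\Omega$ consist of the windows that differ from some parent in their membership of $\Omega$. If $\zeta$ is the indicator of $\{W:K(W)\in\Omega\}$, then $\alpha(\zeta)\ge-8\sum_{K\in\partial\Omega}|K|$.*

*Proof.* (1) On intervals, write $\gamma_K(I)=\sum_{W\subseteq I}\beta_W$. Then $\beta_{\{u\}}=\gamma_K(\{u\})\ge0$. For $u<v$, supermodularity gives
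$$\beta_{[u,v]}=\gamma_K([u,v])-\gamma_K([u+1,v])-\gamma_K([u,v-1])+\gamma_K([u+1,v-1])\ge0.$$
Hence $\sum_I\xi(I)\gamma_K(I)=\sum_W\beta_W\zeta(W)\ge0$. Now replace $\gamma_K$ by $a$.

(2) Keep only the maximal members $K'$ of $\mathcal D$ with $V_{K'}\ne\emptyset$. They are finitely many, and we number them from left to right.

No point lies in three of them. Otherwise, by (W2), the midpoint of a shortest one would be an endpoint of both others. These two would lie on the same side of it, and so be nested. It follows that only consecutive members overlap.

Let $A$ and $B$ be the unions of the sets $V_{K'}$ over the odd and the even members. Each is a union of pairwise apart intervals, so
$$\zeta=\mathbf 1_{V_K}-\mathbf 1_A-\mathbf 1_B+\mathbf 1_{A\cap B}.$$
The corresponding combination of four values of $\gamma_K$ is nonnegative. Replace $\gamma_K$ by $a$.

(3) Let $\mathcal B$ be the family of nonempty finite intersections of members of $\partial\Omega$. A finite intersection of intervals is the intersection of two of them. By (W2), every member of $\mathcal B$ is therefore a member of $\partial\Omega$, or the left or right half of one. Thus $\sum_{K\in\mathcal B}|K|\le2\sum_{K\in\partial\Omega}|K|$.

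Suppose that a window $K'$ lies in a member of $\mathcal B$, and let $K$ be the smallest such member. A chain of parents from $K'$ to $K$ avoids $\partial\Omega$ before it reaches $K$. So $K'\in\Omega$ if and only if $K\in\Omega$. If $K'$ lies in no member of $\mathcal B$, a chain to $K_0$ shows that $K'\notin\Omega$.

Hence $\zeta$ is the sum, over $K\in\mathcal B\cap\Omega$, of the indicators from part 2, with $\mathcal D$ consisting of the members of $\mathcal B$ properly inside $K$. ∎

### 5.3 Constructing the Chain

**Lemma 5.4** (Approximate Positivity). *Let $z=\sum_Ix(I)\mathbf 1_I$, with real weights $x(I)$ on the intervals. If $z\ge0$, then*
$$\alpha(z)\ge-1664\sum_I|x(I)|\,|\hat I|.$$

*Proof.* Call $I$ *relevant* to $K$ if $\hat I$ has an endpoint in $K$ and $|\hat I|\ge|K|/4$. Put
$$b_K=\sum_{\hat I\supseteq K}x(I),\qquad e_K=\sum_{I\text{ relevant to }K}|x(I)|,\qquad c_K=\max(b_K-e_K,0).$$
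Either the sum defining $b_K$ is empty, or $b_K=z(W)$ for the smallest $W$ with $\hat W\supseteq K$. So $b_K\ge0$ and $0\le b_K-c_K\le e_K$. Also $c_{K_0}=0$. By (W1) and a geometric series,
$$M:=\sum_K|K|e_K\le32\sum_I|x(I)|\,|\hat I|.\tag{5}$$

Let $\chi_K$ be the indicator of $\{W:K(W)=K\}$. We estimate the two sums in
$$z=\sum_K(z-c_K)\chi_K+\sum_Kc_K\chi_K.$$

For the first sum, note that
$$(z-c_K)\chi_K=(b_K-c_K)\chi_K+\sum_{I\text{ relevant to }K}x(I)\,\mathbf 1_I\chi_K.$$
This function is nonnegative, since $z\ge0$ and $z\ge b_K-e_K$ on the support of $\chi_K$. By inclusion–exclusion over the three children, $\chi_K$ is a signed sum of six functions $\mathbf 1_J$, where each $J\subseteq V_K$ is an interval or empty. Moreover $\mathbf 1_I\mathbf 1_J=\mathbf 1_{I\cap J}$. Lemma 5.3(1) gives $\alpha((z-c_K)\chi_K)\ge-12|K|e_K$. The first sum thus contributes at least $-12M$.

For the second sum, let $K'$ be a child of $K$. If $\hat I$ contains $K'$ but not $K$, then $I$ is relevant to $K$. Hence $|b_K-b_{K'}|\le e_K$, and so $|c_K-c_{K'}|\le2e_K+e_{K'}$. Apply Lemma 5.3(3) to $\Omega=\{K:c_K>\lambda\}$ and integrate over $\lambda>0$. This gives
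$$\alpha\Big(\sum_Kc_K\chi_K\Big)\ge-8\sum_K\ \sum_{K'\text{ child of }K}|K'|\,(2e_K+e_{K'})\ge-40M.$$
Altogether $\alpha(z)\ge-52M$, and (5) completes the proof. ∎

*Proof of Proposition 5.1.* We claim that there are numbers $\mu_W\ge0$ with
$$\Big|a(I)-\sum_{W\subseteq I}\mu_W\Big|\le1664\,|\hat I|\qquad\text{for every interval }I.$$
If not, a linear functional $x$ strictly separates this box from the cone of vectors $(\sum_{W\subseteq I}\mu_W)_I$ with $\mu\ge0$. We may take $x$ nonnegative on the cone and negative on the box. The first property says that $z=\sum_Ix(I)\mathbf 1_I\ge0$. The second says that $\alpha(z)+1664\sum_I|x(I)||\hat I|<0$. This contradicts Lemma 5.4.

Summing over components and using $y_n\le29\eta$, we get
$$\Big|g(S)-\sum_{W\subseteq S}\mu_W\Big|\le C\eta\qquad\text{for all }S.$$
We may take $\eta=2\operatorname{dist}_G(f)$. If this is zero, we let $\eta\to0$ and use that the cone is closed.

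Finally, choose independent finite-valued variables $Z_W$ with $H(Z_W)=\mu_W$, and let $Y_v=(Z_W)_{W\ni v}$. The diagram of $Y$ is $\mu$, so $Y$ is a Markov chain by Theorem 2.1. Dualizing the last estimate proves the proposition. ∎

## 6 Lower Bounds

Both constructions produce a balanced pair and use Lemma 3.1.

### 6.1 Paths

*Proof of Theorem 2.5(1).* Let $m=2^h$ with $h\ge2$, and take the path with $2m^m-1$ vertices. Place the words of length $m$ over $[m]$ at the odd positions, in lexicographic order. For a word $u$ of length at most $m$, let $I_u$ be the smallest interval containing all its extensions. If neither of two words is a prefix of the other, their intervals are apart.

For each word $u$ with $|u|<m$ and each $\varrho\in\{1,2,4,\dots,m/2\}$, draw $m^{m-|u|-1}$ uniform codewords of a Reed–Solomon code over $\mathbb F_m$ of length $m$ and dimension $m-\varrho$. All draws are independent. Give the $i$-th symbol of each of these codewords to every vertex of $I_{ui}$. Let $X_v$ be the tuple of symbols given to $v$.

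Any $m-\varrho$ symbols of such a codeword are independent and determine it. Measuring entropy in units of $m^m\log m$, we obtain
$$g(S)=\sum_um^{-|u|-1}\big(hN_u(S)-\psi(N_u(S))\big),$$
where
$$N_u(S)=\#\{i:I_{ui}\subseteq S\},\qquad\psi(N)=\sum_\varrho\min(N,\varrho).$$
The functions $N_u$ are additive.

*The defect is at most $2$.* Let $A,B$ be apart, and write $N=N_u(A)$ and $N'=N_u(B)$. Then
$$\psi(N)+\psi(N')-\psi(N+N')\le\sum_{\varrho<N+N'}\varrho\le2(N+N').$$
The left side vanishes unless $N,N'>0$, and in that case $I_u\not\subseteq A\cup B$. The words $ui$ with $I_{ui}\subseteq A\cup B$ and $I_u\not\subseteq A\cup B$ form a prefix-free set. Kraft's inequality now gives $g(A\cup B)-g(A)-g(B)\le2$.

*The distance is at least $(h-1)/4$.* The indicator of $I_u\subseteq S$ is additive in $S$. So, up to an additive function, $-g$ equals
$$\varphi(S)=\sum_{u:\ I_u\not\subseteq S}m^{-|u|-1}\psi(N_u(S)).$$

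For each $u$ with $|u|<m$, mark one of the words $ui$, uniformly and independently. Let $S$ be the union of the intervals of the marked words that have no marked proper prefix. The interval of a word of length $j\ge1$ is a component of $S$ with probability
$$\pi_j=\tfrac1m\big(1-\tfrac1m\big)^{j-1}.$$
With probability $\pi_j$, for $1\le j\le m$, let $S'$ be the union of the intervals of all words of length $j$. With the remaining probability, let $S'$ be empty. Then $S,S'$ are balanced, and $\pi:=\sum_j\pi_j\ge1/2$.

Exactly $(m-1)^{j-1}$ words $u$ of length $j-1$ have $I_u\not\subseteq S$, and each has $N_u(S)=1$. Hence $\varphi(S)=\pi\psi(1)=\pi h$. On the other hand, $\mathbb E\varphi(S')=\pi\psi(m)/m\le\pi$. Lemma 3.1 gives $\operatorname{dist}_G(f)\ge\pi(h-1)/2\ge(h-1)/4$.

For general $n$, take the largest $h$ with $2m^m-1\le n$ and append constant variables. Both estimates persist, and $h=(1-o(1))\log\log n$. ∎

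### 6.2 General Graphs

*Proof of Theorem 2.5(2).* Let $\ell=\lfloor64\ln m\rfloor+1$. There are subsets $R_k,Q_k\subseteq\mathbb Z_m$, for $k\in[\ell]$, with the following property. Whenever $i\ne i'$ and $j\ne j'$, some $k$ has
$$i\in R_k,\quad j\in Q_k,\quad i'\notin R_k,\quad j'\notin Q_k.$$
Indeed, random subsets fail with probability at most $m^4(15/16)^\ell<1$.

The vertices of $G$ are the triples $(t,k,\pm)$ with $t\in\mathbb Z_m$ and $k\in[\ell]$. Two vertices are adjacent if they have the same $t$, or the same $k$ and opposite signs. Thus $G$ is covered by $m$ cliques. Define the pieces
$$W_{ij}=\{(i+j,k,+):i\in R_k,\ j\in Q_k\}\cup\{(i+j,k,-):i\notin R_k,\ j\notin Q_k\}.$$
None of them contains another. Two distinct ones are apart exactly when they share the row $i$ or the column $j$.

Let $Z_{ij}$ be uniform bits conditioned on every row having even parity, and put $X_v=(Z_{ij}:v\in W_{ij})$. Then
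$$g(S)=\sum_i\max\big(\#\{j:W_{ij}\subseteq S\}-1,\,0\big).$$

For apart sets $A,B$, the quantity $g(A\cup B)-g(A)-g(B)$ counts the rows that have a piece in each of $A$ and $B$. Suppose that there are three such rows, with pieces in columns $j_1,j_2,j_3$ for $A$ and $j'_1,j'_2,j'_3$ for $B$. Apartness forces $j_r=j'_{r'}$ for $r\ne r'$. Then $j_1=j'_2=j_3=j'_1$, which contradicts $A\cap B=\emptyset$. So the defect is at most $2$.

The union of a uniformly random row and the union of a uniformly random column are balanced. Their values under $g$ are $m-1$ and $0$. Hence the distance is at least $(m-1)/2$. ∎

**Remark 6.1** (Submodularity Is Needed). The entropy example of Kalton and Ribe [7, 15] shows that Theorem 2.3 fails for general set functions. In a path with $m(m+1)$ vertices, take $m$ pairwise apart intervals with $m$ vertices each. Let $W_{ij}$ consist of the first $j$ vertices of the $i$-th interval. Let $p_j(S)$ be the fraction of indices $i$ for which $W_{ij}$ is a component of $S$, and put $g(S)=-\sum_jp_j(S)\log p_j(S)$.

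Since $\sum_jp_j\le1$, the defect is at most $1$. For uniform $j$, with indices read modulo $m$, the sets $\bigcup_iW_{ij}$ and $\bigcup_iW_{i,i+j}$ are balanced. Their values are $0$ and $\log m$, so the distance is at least $\frac12\log m$.

Adding a large multiple of $|A|$ to $f$ makes it increasing without changing its defect or distance. By [6], every increasing set function is a limit of functions $A\mapsto D(P_A\|Q_A)$. So for Kullback–Leibler diagrams on a path, the ratio of distance to defect can be of order $\log n$.

## 7 Discussion

### 7.1 Major Findings

For polymatroids on graphs of bounded treewidth, the largest conditional mutual information across a separation determines the distance to the Markov diagrams up to a factor $O(\log\log n)$. This order is attained by entropy functions on paths. On a path, the distance to the Markov diagrams is also comparable to the distance to the entropy functions of true Markov chains.

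The exact characterization of [11] treats all functions satisfying the chain rule alike. Remark 6.1 shows that its stable version distinguishes entropy from Kullback–Leibler divergence.

### 7.2 Conceivable Extensions of the Theory and Open Questions

**True Markov fields on other graphs.** We construct an actual Markov random field only for paths, where nonnegative atoms suffice. On other graphs, non-Shannon inequalities can intervene [2]. We do not know whether Theorem 2.4 extends to trees.

**Width and height together.** Theorem 2.5 shows that the factors $w$ and $\log(s+1)$ are each necessary. It does not show that their product is. The correct order for planar grids is also left open.

**Fixed alphabets.** Our lower bounds use large alphabets. It would be interesting to know whether binary approximate Markov chains satisfy Theorem 2.4 with an absolute constant in place of $\log\log n$.
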